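\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sw}{\mathrm{sw}}
\newcommand{\se}{\mathrm{se}}
\DeclareMathOperator{\tr}{tr}

\title[Stochastic LU factorizations at random times]{Stochastic LU factorizations and Darboux transformations for birth--death processes at random times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that the transition matrix of a conservative, nonexplosive birth--death process on $\N_0$, observed at an arbitrary independent finite random time $T$, is the product of a lower and an upper triangular stochastic matrix. The reversed product is the transition matrix at time $T$ of another birth--death process, whose spectral measure is proportional to $\E[e^{-xT}]$ times the original one. The source of this positivity is a sharp theorem on matrices. For $g\in C^{N-1}(0,\infty)$, the matrix $g(M)$ has nonnegative invertible LU factors for every nonsingular totally nonnegative $M$ of order $N$ if and only if $g>0$ and $g',\dots,g^{(N-1)}\geq0$. We deduce that, for a continuous $g>0$ on an interval, the suitably signed orthogonal polynomials of $d\psi$ expand nonnegatively in those of $g\,d\psi$, for all $\psi$ for which both families exist, if and only if $g$ is completely monotone. This completes a line of results of Askey, Wilson, Trench and Micchelli. We also treat totally nonnegative chains in discrete time with positive leading principal minors, and illustrate the results with the $M/M/\infty$ queue.

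\smallskip
\noindent\textbf{Keywords:} birth--death processes, LU factorizations, Darboux transformations, total positivity, connection coefficients, complete monotonicity.

\smallskip
\noindent\textbf{2020 Mathematics Subject Classification:} 60J27, 42C05, 15B48, 15A23.
\end{abstract}

\maketitle

\section{Introduction}

In a birth--death process, upward and downward jumps are interleaved. It is natural to ask whether their combined effect can be reproduced by one downward move followed by one upward move, each depending only on the current state. In matrix terms, this asks for an LU factorization of the transition matrix with two \emph{stochastic} factors.

Gr\"unbaum and de la Iglesia \cite{GdI} studied this question for one step of a discrete-time chain. They also considered the \emph{Darboux transformation}, in which the two moves are made in the opposite order. Banded chains with stochastic bidiagonal factorizations are treated in \cite{BFM,Ma}. Our starting point is the continuous-time theory of Arcia-Manoleskos and de la Iglesia \cite{AdI,AdI2}, who factorize the infinitesimal generator and determine when the reversed product is again a generator. Their transformations multiply the spectral measure by $x$ or by $1/x$, up to a mass at the origin. As they point out, the factors are no longer stochastic.

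Here we recover stochastic factors in continuous time by factorizing
\[
P_T=\E[P(T)],
\]
where $P(t)$ is the transition function and $T$ is a finite random time, independent of the process, with an \emph{arbitrary} distribution. For a conservative, nonexplosive process we show that
\begin{equation}\label{intro}
P_T=\Lambda\Gamma,\qquad \Gamma\Lambda=\widetilde P_T,
\end{equation}
where $\Lambda$ is lower triangular, $\Gamma$ is upper triangular, both are stochastic, and $\widetilde P(t)$ is the transition function of a new birth--death process.

The entries of $\Lambda$ are the \emph{connection coefficients} between the orthogonal polynomials of a measure $d\psi$ and those of $g\,d\psi$, with $g(x)=\E[e^{-xT}]$. The search for multipliers $g$ that make these coefficients nonnegative for every $\psi$ on $(0,\infty)$ goes back to Askey \cite{As65} (see also \cite{As75}). He proved nonnegativity for $g(x)=x^{-\alpha}$ with $\alpha$ a positive integer, and conjectured it for all $\alpha>0$. Wilson \cite{Wil} found a sufficient condition based on Stieltjes matrices, and Trench \cite{Tr} proved the conjecture. Micchelli \cite{Mi} then showed that Wilson's condition holds for all measures exactly when $1/g$ is a Bernstein function. To our knowledge this is the most general earlier result of this kind. Criteria of a different type, which compare two sets of recurrence coefficients, can be found in \cite{As75,Szw}.

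The two classical sources of nonnegative triangular factors fall short of \eqref{intro}:
\begin{itemize}
\item For deterministic $T$, the matrix $P_T$ is totally nonnegative \cite{KM59}, and so are its LU factors \cite{Cr}. Averaging over time destroys total nonnegativity, even if $T$ takes only two values (Remark~\ref{remnotTN}).
\item Micchelli's theorem covers the times obtained by evaluating a subordinator at an exponential time. Composing these transformations and taking limits only produces infinitely divisible times. This excludes, for example, every bounded nonconstant $T$.
\end{itemize}
Our method is a recursion with positive coefficients. It expresses a column of the lower factor of $g(M)$ through later columns of the lower factors of $g_y(M)$, where $g_y(x)=(g(x)-g(y))/(x-y)$. Each step moves one place closer to the diagonal and uses one derivative of $g$.

We obtain the following results.
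\begin{itemize}
\item For each order $N$, we characterize the $C^{N-1}$ functions $g$ such that $g(M)$ has nonnegative invertible LU factors for every nonsingular totally nonnegative $M$ (Theorem~\ref{thmmatrix}). The matrix $M$ need not be symmetric or banded.
\item We determine all continuous positive multipliers that give nonnegative connection coefficients for every measure on an interval. They are the completely monotone functions. More precisely, the first $d$ subdiagonals are always nonnegative if and only if the divided differences of $g$ alternate in sign up to order $d$ (Theorem~\ref{thmconn}).
\item We prove \eqref{intro} (Theorem~\ref{thmbd}). Among continuous positive multipliers of the spectral measure with $g(0)=1$, only the Laplace transforms of random times always give a triangular stochastic intertwining (Proposition~\ref{propconv}).
\item We prove the analogue of \eqref{intro} for a random number of steps of any totally nonnegative chain with positive leading principal minors (Theorem~\ref{thmdisc}).
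\end{itemize}
In the characterizations, necessity is elementary and the substance is sufficiency.

Section~\ref{sec2} recalls what we need about birth--death processes and total positivity. Section~\ref{sec3} proves the matrix theorem, and Section~\ref{sec4} applies it to orthogonal polynomials. Section~\ref{sec5} contains the stochastic factorizations. Section~\ref{sec6} discusses the $M/M/\infty$ queue, and Section~\ref{sec7} lists some open questions.

\section{Preliminaries}\label{sec2}

Consider birth rates $\lambda_n>0$, $n\geq0$, and death rates $\mu_n>0$, $n\geq1$. Except in Remark~\ref{remkill}, the process is \emph{conservative}, that is, $\mu_0=0$. Its generator $\A$ is tridiagonal, with entries $\mu_n$, $-(\lambda_n+\mu_n)$, $\lambda_n$ in row $n$. Put $\pi_0=1$ and $\pi_n=\lambda_0\cdots\lambda_{n-1}/(\mu_1\cdots\mu_n)$. The vector of polynomials $Q=(Q_0,Q_1,\dots)^\top$ is determined by
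\[
Q_0=1,\qquad -xQ(x)=\A Q(x).
\]
We have $Q_n(0)=1$, and the leading term of $Q_n$ is $(-x)^n/(\lambda_0\cdots\lambda_{n-1})$. As in \cite{AdI}, we assume
\begin{equation}\label{standing}
\sum_{n\geq0}\Big(\pi_n+\frac1{\lambda_n\pi_n}\Big)=\infty .
\end{equation}
This holds for every nonexplosive process. By \cite{KM57}, it is equivalent to the uniqueness of the probability measure $\psi$ on $[0,\infty)$ for which the $Q_n$ are orthogonal, that is, to the determinacy of the Stieltjes moment problem. The transition function of the minimal process is then
\begin{equation}\label{KM}
P_{ij}(t)=\pi_j\int e^{-xt}Q_i(x)Q_j(x)\,d\psi(x).
\end{equation}
Conversely, let $\psi$ be a determinate probability measure on $[0,\infty)$ with finite moments and infinite support. Its orthogonal polynomials have positive zeros. When they are normalized to equal $1$ at the origin, their three-term recurrence defines a conservative process that satisfies \eqref{standing} and has spectral measure $\psi$.

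\smallskip

Rows and columns of all matrices are numbered from $0$, and inequalities between matrices are entrywise. We write $\one$ for the vector of ones and $G_{[k]}$ for the leading $k\times k$ block of $G$, with $\det G_{[0]}=1$. If all $\det G_{[k]}$ are nonzero, then $G=LU$ for a unique unit lower triangular $L$ and upper triangular $U$. We call these the \emph{LU factors} of $G$. This also applies to semi-infinite matrices. We have
\[
G_{[k]}=L_{[k]}U_{[k]},\qquad U_{kk}=\det G_{[k+1]}/\det G_{[k]}.
\]
Each entry of $L$ or $U$ is a minor of $G$ divided by a leading principal minor, so it depends continuously on $G$.

A matrix is \emph{totally nonnegative} (TN) if all its minors are nonnegative, and \emph{totally positive} (TP) if they are all positive. We use five classical facts, all of which can be found in \cite{Pi}.
\begin{itemize}
\item[(P1)] (Whitney) Every TN matrix is a limit of TP matrices.
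\item[(P2)] (Gantmacher--Krein) A TP matrix $M$ of order $N$ has simple positive eigenvalues, and the eigenvalues of $M_{[N-1]}$ strictly interlace them.
\item[(P3)] (Gasca--Pe\~na \cite{GP}) A square TN matrix is TP if its upper right and lower left corner minors of all orders are positive.
\item[(P4)] (Variation diminution) If $B$ is a $(k+1)\times k$ TP matrix and $r\neq0$ is real, then $S^+(Br)\leq S^-(r)$. Here $S^-$ counts sign changes with zeros deleted, and $S^+$ is the largest count obtainable by assigning signs to the zeros.
\item[(P5)] A symmetric positive definite tridiagonal matrix with nonnegative entries is TN.
\end{itemize}

Divided differences are denoted by $g[x_0,\dots,x_i]$. Suppose that $M$ has order $N$ and real eigenvalues $x_0\leq\dots\leq x_{N-1}$, lying in an open interval on which $g$ is of class $C^{N-1}$. Then
\begin{equation}\label{newton}
g(M)=\sum_{i=0}^{N-1}g[x_0,\dots,x_i]\,(M-x_0)\cdots(M-x_{i-1}),
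\end{equation}
and so $g(M)$ is continuous on the set of such matrices. If $M$ is TP, diagonalization defines $g(M)$ for any function $g$ on its spectrum.

\section{LU factorization of a function of a totally nonnegative matrix}\label{sec3}

We begin with the fact that Toda flows preserve total positivity. Results of this kind are known (see \cite{GS,Gl}), and we include a proof of the version that we need.

\begin{lemma}\label{lemtoda}
Let $M$ be TP and let $f$ be a positive function on its spectrum.
\begin{enumerate}
\item The leading principal minors of $f(M)$ are positive, and they are nondecreasing in each value of $f$.
\item If $L$ and $U$ are the LU factors of $f(M)$, then $L^{-1}ML=UMU^{-1}$ is TP.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a real polynomial $\ell$ equal to $\log f$ on the spectrum, and put $F_t=e^{t\ell(M)}$. Let $[0,t_*)$ be the maximal interval on which all leading principal minors of $F_t$ are positive. On it, write $F_t=L_tU_t$. Since $M$ commutes with $F_t$,
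\[
M_t:=L_t^{-1}ML_t=U_tMU_t^{-1}.
\]
The first expression shows that $M_t$ has the same upper right corner minors as $M$. The second shows that its lower left corner minors are positive multiples of those of $M$. The set of $t\in[0,t_*)$ for which $M_t$ is TP contains $0$ and is relatively open. By (P3) it is also relatively closed, so it is all of $[0,t_*)$.

Since $\frac{d}{dt}F_t=L_t\,\ell(M_t)\,U_t$, we have
\[
\frac{d}{dt}\log\det (F_t)_{[k]}=\tr\big(\ell(M_t)_{[k]}\big).
\]
The right side is bounded on $[0,t_*)$, because $M_t\geq0$ gives $0\leq\tr\big((M_t^m)_{[k]}\big)\leq\tr M^m$ for every $m$. No leading principal minor can therefore vanish in finite time, and $t_*=\infty$. Taking $t=1$ proves (2) and the positivity in (1).

Finally, diagonalization and the Cauchy--Binet formula give
\[
\det f(M)_{[k]}=\sum_S\omega_S\prod_{x\in S}f(x),
\]
where $S$ runs over the $k$-element subsets of the spectrum and $\omega_S$ does not depend on $f$. Letting $f$ tend to the indicator function of $S$ shows that $\omega_S\geq0$.
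\end{proof}

For a matrix $G$ of order $N$ and a fixed $1\leq k\leq N-1$, we use the block notation
\[
G=\begin{pmatrix}G_{[k]}&*\\ G_{\sw}&G_{\se}\end{pmatrix}.
\]

\begin{lemma}\label{lemeig}
Let $M$ be TP and let $r$ be a real eigenvector of $M_{[k]}$. Then its last entry $r_{k-1}$ is nonzero, and every entry of $M_{\sw}r$ is nonzero with the sign of $r_{k-1}$.
\end{lemma}

\begin{proof}
The eigenvalue $\xi$ is positive by (P2). Fix $n\geq k$, and let $B$ be the submatrix of $M$ with rows $0,\dots,k-1,n$ and columns $0,\dots,k-1$. Then $Br$ consists of $\xi r$ followed by the entry $s$ of $M_{\sw}r$ in row $n$. If $s\,r_{k-1}\leq0$, then $S^+(Br)\geq S^-(r)+1$, which contradicts (P4).
\end{proof}

Let $M$ be TP, with smallest eigenvalue $a$ and largest eigenvalue $b$. We write $L^f$ and $U^f$ for the LU factors of $f(M)$. For $g\in C^1[a,b]$ and $y\in[a,b]$, define
\begin{equation}\label{gy}
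g_y(x)=g[x,y]=\int_0^1g'\big(y+s(x-y)\big)\,ds .
\end{equation}
The following recursion is the key step of the paper.

\begin{proposition}\label{proprec}
Let $M$ be TP of order $N$, and let $g\in C^1[a,b]$ satisfy $g>0$ and $g'>0$. For each $1\leq k\leq N-1$ there are points $y_1,\dots,y_k\in(a,b)$ and numbers $w_{jm}>0$ such that
\begin{equation}\label{rec}
L^g_{n,k-1}=\sum_{j=1}^k\sum_{m=k}^n w_{jm}\,L^{g_{y_j}}_{nm},\qquad k\leq n\leq N-1 .
\end{equation}
\end{proposition}

\begin{proof}
Put $G=g(M)$. Each $g_y$ is positive, so Lemma~\ref{lemtoda} applies to it. Denote the LU factors of $g_y(M)$ by $L(y)$ and $U(y)$, and set $M(y)=L(y)^{-1}ML(y)$. The matrix $M(y)$ is TP, has the same spectrum as $M$, and is continuous in $y$. From $g(x)-g(y)=(x-y)g_y(x)$ we obtain
\begin{equation}\label{key}
G-g(y)=L(y)\,\big(M(y)-y\big)\,U(y).
\end{equation}

\emph{Step 1: the points $y_j$.} Let $\xi_1(y)>\dots>\xi_k(y)$ be the eigenvalues of $M(y)_{[k]}$. They are continuous on $[a,b]$, and they take values in $(a,b)$ by repeated use of (P2). Hence $\xi_k$ has a fixed point $y_k\in(a,b)$. If $y_{j+1}$ is a fixed point of $\xi_{j+1}$, then $\xi_j(y_{j+1})>y_{j+1}$, so $\xi_j$ has a fixed point in $(y_{j+1},b)$. In this way we find
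\[
b>y_1>\dots>y_k>a,\qquad \xi_j(y_j)=y_j .
\]
Put $\theta_j=g(y_j)$, so that $\theta_1>\dots>\theta_k>0$.

\emph{Step 2: the eigenvectors of $G_{[k]}$.} By Lemma~\ref{lemeig}, the matrix $M(y_j)_{[k]}$ has an eigenvector $r_j$ with eigenvalue $y_j$ and last entry $1$, and the vector $s_j=M(y_j)_{\sw}r_j$ has positive entries. Let $v_j=\big(U(y_j)_{[k]}\big)^{-1}r_j$. The last entry of $v_j$ is positive. By \eqref{key} and triangularity,
\[
(G-\theta_j)\binom{v_j}{0}=L(y_j)\big(M(y_j)-y_j\big)\binom{r_j}{0}=L(y_j)\binom{0}{s_j}.
\]
In other words,
\begin{equation}\label{eigG}
G_{[k]}v_j=\theta_jv_j,\qquad G_{\sw}v_j=L(y_j)_{\se}\,s_j .
\end{equation}
The $\theta_j$ are distinct, so $v_1,\dots,v_k$ form a basis of $\mathbb{R}^k$.

\emph{Step 3: a positive expansion.} Let $e$ be the last coordinate vector of $\mathbb{R}^k$, and write $e=\sum_j\alpha_jv_j$. We claim that every $\alpha_j$ is positive. By Cramer's rule,
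\[
\sum_{j=1}^k\frac{\alpha_j\,e^\top v_j}{\theta_j-z}=e^\top(G_{[k]}-z)^{-1}e=\frac{\det(G_{[k-1]}-z)}{\prod_{l=1}^k(\theta_l-z)} .
\]
Taking residues and using \eqref{key} again, we get
\[
\alpha_j\,e^\top v_j=\det U(y_j)_{[k-1]}\cdot\frac{\det\big(M(y_j)_{[k-1]}-y_j\big)}{\prod_{l\neq j}(\theta_l-\theta_j)} .
\]
The first factor is positive, and the denominator has sign $(-1)^{k-j}$. Since $y_j=\xi_j(y_j)$, strict interlacing shows that $M(y_j)_{[k-1]}$ has $k-j$ eigenvalues below $y_j$ and $j-1$ above it. So the numerator also has sign $(-1)^{k-j}$. As $e^\top v_j>0$, the claim follows.

\emph{Step 4: the recursion.} We have $G_{\sw}(G_{[k]})^{-1}=L^g_{\sw}(L^g_{[k]})^{-1}$ and $(L^g_{[k]})^{-1}e=e$. Therefore \eqref{eigG} gives
\[
L^g_{\sw}\,e=G_{\sw}(G_{[k]})^{-1}e=\sum_{j=1}^k\frac{\alpha_j}{\theta_j}\,L(y_j)_{\se}\,s_j .
\]
This is \eqref{rec} with $w_{jm}=\alpha_j(s_j)_m/\theta_j$, where the entries of $s_j$ are indexed by $k\leq m\leq N-1$.
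\end{proof}

We can now prove our first main result.

\begin{theorem}\label{thmmatrix}
Let $I\subset(0,\infty)$ be an open interval, $g\in C^{N-1}(I)$ and $0\leq d\leq N-1$. The following are equivalent.
\begin{enumerate}
\item $g>0$ and $g',\dots,g^{(d)}\geq0$ on $I$.
\item For every TN matrix $M$ of order $N$ with spectrum in $I$, the matrix $g(M)$ has positive leading principal minors, and its LU factors satisfy
\[
L_{nk}\geq0,\qquad U_{kn}\geq0\qquad\text{for }0\leq n-k\leq d .
\]
\end{enumerate}
In this case $\widetilde M=L^{-1}ML$ is TN and $UL=g(\widetilde M)$. In particular, condition $(1)$ with $d=N-1$ characterizes the functions for which both factors are always nonnegative and invertible.
\end{theorem}

\begin{proof}
Assume (2). The upper triangular Jordan block $M$ with eigenvalue $x\in I$ is TN. For this matrix $U=g(M)$ and $U_{0i}=g^{(i)}(x)/i!$, which gives (1).

For the converse, first let $M$ be TP, with extreme eigenvalues $a$ and $b$. We prove the following statement by induction on $d$:
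\begin{quote}
if $f\in C^d[a,b]$ and $f,f',\dots,f^{(d)}>0$, then $L^f_{nm}>0$ for $0\leq n-m\leq d$.
\end{quote}
The diagonal entries equal $1$, which settles $d=0$. Let $d\geq1$. By \eqref{gy}, every $f_y$ belongs to $C^{d-1}[a,b]$, and
\[
f_y^{(i)}(x)=\int_0^1s^if^{(i+1)}\big(y+s(x-y)\big)\,ds>0,\qquad 0\leq i\leq d-1 .
\]
If $1\leq n-(k-1)\leq d$, then every term on the right of \eqref{rec}, applied to $f$, has $n-m\leq d-1$. These terms are positive by the induction hypothesis, so $L^f_{n,k-1}>0$.

Now assume (1). Applying the statement to $f(x)=g(x)+\varepsilon e^x$ and letting $\varepsilon\downarrow0$ gives the inequalities for $L$. The limit is legitimate because $g(M)$ has positive leading principal minors by Lemma~\ref{lemtoda}. If $D$ is the diagonal part of $U$, then $U^\top D^{-1}$ is the lower factor of $g(M^\top)$. Since $M^\top$ is TP, the inequalities for $U$ follow. Moreover $\widetilde M$ is TP by Lemma~\ref{lemtoda}.

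If $M$ is only TN, use (P1) to choose TP matrices $M_\nu\to M$. For large $\nu$ their spectra lie in a fixed compact set $K\subset I$, and $g(M_\nu)\to g(M)$ by \eqref{newton}. Lemma~\ref{lemtoda}(1) gives $\det g(M_\nu)_{[k]}\geq(\min_Kg)^k$. Hence $g(M)$ has positive leading principal minors, the LU factors converge, and all the inequalities pass to the limit. Finally, $UL=L^{-1}g(M)L=g(\widetilde M)$.
\end{proof}

\begin{remark}
Let $g(x)=\sum_m\gamma_mx^m$ be a nonzero polynomial with nonnegative coefficients, and let $M$ be nonsingular and TN. Then, for every $m$ with $\gamma_m>0$,
\begin{equation}\label{lower}
\det g(M)_{[k]}\geq\gamma_m^k\det(M^m)_{[k]}\geq\gamma_m^k\,(\det M_{[k]})^m .
\end{equation}
The first inequality follows from Lemma~\ref{lemtoda}(1) and (P1), and the second from the Cauchy--Binet formula. The bound does not depend on the order of $M$.
\end{remark}

\begin{remark}
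Sign conditions on divided differences also appear in the work of Micchelli and Willoughby \cite{MW} on functions of symmetric matrices. There they control the entries of the matrix function itself, whereas Theorem~\ref{thmmatrix} controls its triangular factors.
\end{remark}

\section{Spectral transformations and connection coefficients}\label{sec4}

Let $I\subset\mathbb{R}$ be any nondegenerate interval, and let $g$ be continuous and positive on $I$. We call a positive measure $\psi$ on $I$ \emph{admissible} if it has infinite support and both $d\psi$ and $g\,d\psi$ have finite moments. Let $q_n$ and $\tilde q_n$ be the orthonormal polynomials of $d\psi$ and $g\,d\psi$, with leading coefficients of sign $(-1)^n$. The connection coefficients are defined by
\begin{equation}\label{conn}
q_n=\sum_{k=0}^nC_{nk}\,\tilde q_k .
\end{equation}
We have $C_{nn}>0$, and each $C_{nk}$ is a continuous function of finitely many moments of the two measures. By orthonormality,
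\begin{equation}\label{gram}
\int g\,q_iq_j\,d\psi=(CC^\top)_{ij}.
\end{equation}

\begin{theorem}\label{thmconn}
Let $g$ be continuous and positive on $I$, and let $d\geq1$. The following are equivalent.
\begin{enumerate}
\item $(-1)^ig[x_0,\dots,x_i]\geq0$ for $1\leq i\leq d$ and all distinct $x_0,\dots,x_i\in I$.
\item For every admissible $\psi$, we have $C_{nk}\geq0$ whenever $0\leq n-k\leq d$.
\item The same holds for every admissible $\psi$ with compact support in $I$.
\end{enumerate}
In particular, all connection coefficients are nonnegative for all admissible $\psi$ if and only if $g$ is completely monotone in the interior of $I$.
\end{theorem}

\begin{proof}
(1)$\Rightarrow$(2). Fix $n$. We make two reductions, both justified by continuity in the moments.

First, restrict $\psi$ to compact intervals exhausting $I$, adding vanishing multiples of Lebesgue measure on them to keep the support infinite. Thus we may assume that $\psi$ is carried by some $[a,b]\subset I$.

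Second, approximate $z\mapsto g(b-z)$ uniformly on $[0,b-a]$ by its Bernstein polynomials. These are positive. Their $i$-th derivatives are nonnegative combinations of $i$-th forward differences of $g(b-z)$, and by (1) these differences are nonnegative for $i\leq d$. Thus we may assume that $g(x)=f(b-x)$, where $f$ is a polynomial with $f>0$ and $f',\dots,f^{(d)}\geq0$ on $[0,b-a]$.

The matrix $J_{ij}=\int(b-x)q_iq_j\,d\psi$ is symmetric and tridiagonal. Its entries next to the diagonal are positive by our sign convention. Both $J_{[N]}$ and $(b-a)-J_{[N]}$ are positive definite. By (P5), $J_{[N]}$ is therefore TN, with spectrum in $(0,b-a)$. For $N>n+d+\deg f$, tridiagonality and \eqref{gram} give
\[
f(J_{[N]})_{ij}=\int g\,q_iq_j\,d\psi=(CC^\top)_{ij},\qquad 0\leq i,j\leq n .
\]
By uniqueness of the LU factors, $C_{nk}=L_{nk}C_{kk}$, where $L$ is the lower factor of $f(J_{[N]})$. Theorem~\ref{thmmatrix} now gives (2).

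(2)$\Rightarrow$(3) is immediate.

(3)$\Rightarrow$(1). Given distinct points $x_0,\dots,x_i$ with $i\leq d$, put $\psi_\varepsilon=\sum_l\delta_{x_l}+\varepsilon\sigma$, where $\sigma$ is Lebesgue measure on a compact subinterval of $I$. Let $p_\varepsilon$ be the orthogonal polynomial of $\psi_\varepsilon$ with leading term $(-x)^i$. It is well defined and continuous in $\varepsilon\geq0$. The inequality $C_{i0}\geq0$ says that $\int g\,p_\varepsilon\,d\psi_\varepsilon\geq0$ for $\varepsilon>0$. Hence $\sum_lg(x_l)p_0(x_l)\geq0$.

The functional $h\mapsto\sum_lh(x_l)p_0(x_l)$ annihilates polynomials of degree less than $i$, and it takes the value $\sum_lp_0(x_l)^2>0$ at $(-x)^i$. It is therefore a positive multiple of $(-1)^ih[x_0,\dots,x_i]$, which proves (1).

The last assertion follows from Bernstein's characterization of complete monotonicity by finite differences \cite[Chapter~IV]{Wid}.
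\end{proof}

\begin{remark}
For $d=1$, condition (2) says that multiplication by $g$ does not increase the sum of the zeros of any orthogonal polynomial. This is a consequence of Markov's theorem \cite[Section~6.12]{Sze}. Theorem~\ref{thmconn} gives a counterpart of that consequence for each order of monotonicity.
\end{remark}

\section{Stochastic LU factorization and the Darboux transformation}\label{sec5}

Let $\{X_t:t\geq0\}$ be a conservative birth--death process satisfying \eqref{standing}, and let $T$ be an independent random time with values in $[0,\infty)$. Define
\begin{equation}\label{psitilde}
g(x)=\E[e^{-xT}],\qquad Z=\int g\,d\psi,\qquad d\widetilde\psi=Z^{-1}g\,d\psi .
\end{equation}
The measure $\widetilde\psi$ is determinate on $[0,\infty)$. Indeed, let $\sigma$ be a measure on $[0,\infty)$ with the same moments. Since $0<g\leq1$, the measure $(1-g)\,d\psi+Z\,d\sigma$ is positive and has the moments of $\psi$. It therefore equals $d\psi$, which forces $\sigma=\widetilde\psi$.

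So $\widetilde\psi$ is the spectral measure of a conservative process $\{\widetilde X_t:t\geq0\}$ satisfying \eqref{standing}. We mark all its quantities with a tilde, and set
\begin{equation}\label{factors}
\Lambda_{ik}=\tilde\pi_k\int Q_i\widetilde Q_k\,d\widetilde\psi,\qquad
\Gamma_{kj}=\pi_j\int g\,\widetilde Q_kQ_j\,d\psi=\frac{Z\pi_j}{\tilde\pi_k}\,\Lambda_{jk}.
\end{equation}
Then $Q=\Lambda\widetilde Q$. The matrix $\Lambda$ is lower triangular, $\Gamma$ is upper triangular, and both have positive diagonals.

\begin{theorem}\label{thmbd}
For every conservative birth--death process satisfying \eqref{standing} and every independent finite random time $T$, the following hold.
\begin{enumerate}
\item $\Lambda$ is stochastic, $\Gamma$ is substochastic, and
\[
P_T=\Lambda\Gamma,\qquad\widetilde P_T=\Gamma\Lambda .
\]
This is the only lower--upper factorization of $P_T$ whose lower factor is stochastic.
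\item $P(t)\Lambda=\Lambda\widetilde P(t)$ for all $t\geq0$.
\item $\widetilde X$ is nonexplosive if and only if $X$ is. In that case $\Gamma$ is stochastic.
\item The rates of $\widetilde X$ are
\[
\tilde\lambda_n=\lambda_n\frac{\Lambda_{n+1,n+1}}{\Lambda_{nn}},\qquad
\tilde\mu_{n+1}=\mu_{n+1}\frac{\Gamma_{n+1,n+1}}{\Gamma_{nn}},\qquad n\geq0 .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The function $g$ is continuous, positive and completely monotone. The polynomials $Q_n$ and $\widetilde Q_n$ are positive multiples of $q_n$ and $\tilde q_n$. Theorem~\ref{thmconn} therefore gives $\Lambda\geq0$, and then $\Gamma\geq0$ by \eqref{factors}. Evaluating $Q=\Lambda\widetilde Q$ at $x=0$ gives $\Lambda\one=\one$. By \eqref{KM} and Fubini's theorem,
\[
(\Lambda\Gamma)_{ij}=\pi_j\int g\,Q_iQ_j\,d\psi=(P_T)_{ij}.
\]
Any other lower factor has the form $\Lambda D$ with $D$ diagonal. If $\Lambda D\one=\one=\Lambda\one$, then $D$ is the identity. Here and below, $\Lambda$ can be cancelled on the left by forward substitution.

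To prove (2), put $h=e^{-xt}Q_i$ and let $\langle\cdot,\cdot\rangle$ be the inner product of $L^2(\psi)$. By \eqref{KM} and the Chapman--Kolmogorov equation,
\[
\sum_j\pi_j\langle h,Q_j\rangle^2=\frac1{\pi_i}\sum_jP_{ij}(t)P_{ji}(t)=\frac{P_{ii}(2t)}{\pi_i}=\langle h,h\rangle .
\]
Hence the expansion of $h$ in the $Q_j$ converges to $h$ in $L^2(\psi)$, and
\[
(P(t)\Lambda)_{ik}=\frac{\tilde\pi_k}{Z}\sum_j\pi_j\langle h,Q_j\rangle\langle Q_j,g\widetilde Q_k\rangle
=\tilde\pi_k\int e^{-xt}Q_i\widetilde Q_k\,d\widetilde\psi=(\Lambda\widetilde P(t))_{ik}.
\]
Averaging over the law of $T$ gives $\Lambda\Gamma\Lambda=\Lambda\widetilde P_T$. All the matrices involved are nonnegative, so their products are associative. Cancelling $\Lambda$ yields $\Gamma\Lambda=\widetilde P_T$, and then $\Gamma\one=\widetilde P_T\one\leq\one$. This completes (1).

By (2), $\one-P(t)\one=\Lambda\big(\one-\widetilde P(t)\one\big)$. So $P(t)\one=\one$ if and only if $\widetilde P(t)\one=\one$, and (3) follows.

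Finally, comparing leading coefficients in $Q=\Lambda\widetilde Q$ gives $\Lambda_{nn}=\prod_{i<n}\tilde\lambda_i/\lambda_i$. Then \eqref{factors} gives $\Gamma_{nn}=Z\prod_{1\leq i\leq n}\tilde\mu_i/\mu_i$, and (4) follows.
\end{proof}

Thus $\Lambda$ is a link in the sense of Diaconis and Fill \cite{DF}. When both processes start at $0$, the law of $\widetilde X_t$ is obtained from that of $X_t$ by one downward move, and the same move works for all $t$. No other continuous positive multiplier of the spectral measure always produces such a link.

\begin{proposition}\label{propconv}
Let $g$ be continuous and positive on $[0,\infty)$, with $g(0)=1$. For a conservative generator $\A$ with compactly supported spectral measure $\psi$, let $\widetilde\A$ be the conservative generator with spectral measure proportional to $g\,d\psi$. The following are equivalent.
\begin{enumerate}
\item For every such $\A$ there is a lower triangular stochastic $\Lambda$ with $\A\Lambda=\Lambda\widetilde\A$.
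\item $g(x)=\E[e^{-xT}]$ for a finite random time $T$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $\Lambda$ be lower triangular with $\Lambda_{00}=1$. The $\widetilde Q_n$ are linearly independent, so $\A\Lambda=\Lambda\widetilde\A$ is equivalent to $\A(\Lambda\widetilde Q)=-x\Lambda\widetilde Q$, that is, to $\Lambda\widetilde Q=Q$. Such a $\Lambda$ automatically has unit row sums. Hence (1) says that the connection coefficients are nonnegative for all compactly supported $\psi$. By Theorem~\ref{thmconn}, this means that $g$ is completely monotone. By Bernstein's theorem \cite[Chapter~IV]{Wid}, this is equivalent to (2).
\end{proof}

\begin{remark}
Suppose that $g^{-1}d\psi$ has finite moments and is determinate on $[0,\infty)$. Applying Theorem~\ref{thmbd} to the corresponding process $\widehat X$ gives an upper--lower factorization of $P_T$, whose reversed product is $\widehat P_T$. Its factors are stochastic if $X$ is nonexplosive.

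If $T$ is exponential with rate $c$, the spectral measures of $\widehat X$ and $\widetilde X$ are proportional to $(x+c)\,d\psi$ and $(x+c)^{-1}d\psi$. As $c\downarrow0$, the first becomes the Christoffel transform in \cite{AdI}. For a transient process, the second becomes the Geronimus transform in \cite{AdI} with no mass at the origin. The names LU and UL are interchanged because $P_T$ is a multiple of the resolvent of $\A$.
\end{remark}

\begin{remark}\label{remnotTN}
In general $P_T$ is not TN. Let $T=t>0$ with probability $\varepsilon$, and $T=0$ otherwise. The minor of $P_T$ with rows $0,1$ and columns $1,2$ is $-\varepsilon P_{02}(t)+O(\varepsilon^2)$, which is negative for small $\varepsilon$. So the factors in Theorem~\ref{thmbd}, although nonnegative, cannot in general both be TN.
\end{remark}

\begin{remark}\label{remkill}
If $\mu_0>0$, the Doob transform by the harmonic sequence $Q_n(0)$ is conservative, and its transition function is conjugate to $P(t)$ by a positive diagonal matrix \cite[Section~2]{AdI}. If this transform satisfies \eqref{standing}, Theorem~\ref{thmbd} shows that $P_T$ still has nonnegative LU factors.
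\end{remark}

\subsection{Totally nonnegative chains in discrete time}

Theorem~\ref{thmmatrix} requires no symmetry, so it also applies to nonreversible chains with long jumps. By the Cauchy--Binet formula, the next theorem covers every finite product of stochastic bidiagonal matrices with positive diagonals. These include the chains with positive stochastic bidiagonal factorizations studied in \cite{GdI,BFM,Ma}.

\begin{theorem}\label{thmdisc}
Let $P$ be a stochastic TN matrix on $\N_0$ with positive leading principal minors, and let $T$ be a random variable with values in $\N_0$. There are stochastic matrices $\Lambda$, $\Gamma$ and $\widetilde P$, with $\Lambda$ lower triangular and $\Gamma$ upper triangular, such that
\[
\E[P^T]=\Lambda\Gamma,\qquad \E[\widetilde P^{\,T}]=\Gamma\Lambda,\qquad P\Lambda=\Lambda\widetilde P .
\]
The matrix $\widetilde P$ is again TN with positive leading principal minors.
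\end{theorem}

\begin{proof}
Put $\gamma_i=\mathbb{P}(T=i)$ and fix $m$ with $\gamma_m>0$. For $N>m$, let
\[
G^{(N)}=\sum_{i\leq N}\gamma_i\,(P_{[N]})^i .
\]
By Theorem~\ref{thmmatrix}, this matrix has nonnegative LU factors $L^{(N)}$ and $U^{(N)}$, and $B^{(N)}=(L^{(N)})^{-1}P_{[N]}L^{(N)}$ is TN.

The entries of $G^{(N)}$ increase to those of $G=\E[P^T]$. By \eqref{lower}, $\det G_{[k]}\geq\gamma_m^k(\det P_{[k]})^m>0$. Hence the factors converge entrywise to the LU factors $L,U\geq0$ of $G$.

Since $L^{(N)}_{ij}U^{(N)}_{jj}\leq G^{(N)}_{ij}\leq1$ and $U^{(N)}_{jj}\to U_{jj}>0$, each column of $L^{(N)}$ is bounded uniformly in $N$. By dominated convergence, $B^{(N)}\to B=L^{-1}(PL)$ entrywise, so $B$ is TN. Moreover $L^{(N)}B^{(N)}U^{(N)}=P_{[N]}G^{(N)}$. Applying \eqref{lower} to the right side and passing to the limit gives
\[
\det B_{[k]}\,\det G_{[k]}\geq\gamma_m^k(\det P_{[k]})^{m+1}>0 .
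\]

From $L(U\one)=G\one=\one$ we see that the entries of $U\one$ lie in $(0,1]$. Let $D$ be the diagonal matrix with these entries, and set
\[
\Lambda=LD,\qquad\Gamma=D^{-1}U,\qquad\widetilde P=D^{-1}BD .
\]
Then $\Lambda$ and $\Gamma$ are stochastic, $G=\Lambda\Gamma$ and $P\Lambda=\Lambda\widetilde P$. It follows that $\Lambda\widetilde P\one=\Lambda\one$ and $\Lambda\,\E[\widetilde P^{\,T}]=G\Lambda=\Lambda\Gamma\Lambda$. Cancelling $\Lambda$ completes the proof.
\end{proof}

\section{The $M/M/\infty$ queue}\label{sec6}

Let $\lambda_n=\lambda>0$ and $\mu_n=n$. This process is nonexplosive, $\psi$ is the Poisson distribution with mean $\lambda$, and the $Q_n$ are the Charlier polynomials. Put $p=e^{-T}$.

If $T$ is deterministic, each initial customer is still present at time $T$ with probability $p$. Independently, the number of new customers present is Poisson with mean $\lambda(1-p)$. The factors are therefore
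\[
\Lambda_{ik}=\binom ik p^k(1-p)^{i-k},\qquad
\Gamma_{kj}=e^{-\lambda(1-p)}\frac{\big(\lambda(1-p)\big)^{j-k}}{(j-k)!},\qquad k\leq i,\ k\leq j .
\]
Reversing them gives the $M/M/\infty$ queue with arrival rate $\lambda p$.

If $T$ is random, this description no longer gives a factorization, because departures and arrivals depend on the same variable $p$. Theorem~\ref{thmbd} shows that they can nevertheless be replaced by a downward and an upward move with no shared randomness.

To identify the transformed process, note that $Z=\E[e^{-\lambda(1-p)}]$, and define $\E^*[Y]=Z^{-1}\E[Ye^{-\lambda(1-p)}]$. By \eqref{psitilde}, $\widetilde\psi$ is the mixed Poisson distribution
\[
\widetilde\psi(\{x\})=\E^*\Big[e^{-\lambda p}\frac{(\lambda p)^x}{x!}\Big],\qquad x\in\N_0 .
\]
Its mean is $\tilde\lambda_0$ and its variance is $\tilde\lambda_0\tilde\mu_1$. Also $\Lambda_{i0}=(P_T)_{i0}/Z$. Hence
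\[
\Lambda_{i0}=\E^*[(1-p)^i],\qquad\tilde\lambda_0=\lambda\,\E^*[p],\qquad
\tilde\mu_1=1+\lambda\,\frac{\E^*[p^2]-\E^*[p]^2}{\E^*[p]} .
\]
By a suitable choice of $T$, the law of $p$ under $\E^*$ can be any law on $(0,1]$. Thus every mixed Poisson distribution with intensities in $(0,\lambda]$ is the spectral measure of a nonexplosive birth--death process linked to the queue. Each Charlier polynomial $Q_n$ is a convex combination of the orthogonal polynomials of that distribution, normalized to equal $1$ at the origin.

\section{Concluding remarks}\label{sec7}

For conservative, nonexplosive birth--death processes, stochastic factors exist at every independent finite random time, with no restriction on the rates or on the law of the time. The resulting Darboux transformations multiply the spectral measure by a completely monotone function. They commute, and composing two of them amounts to adding two independent times.

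Several questions are left open. Our proof of positivity is algebraic, and it does not identify the intermediate state in $P_T=\Lambda\Gamma$ as a functional of the trajectory. For bilateral processes on $\mathbb{Z}$ there is no leading block from which to start the elimination, so a condition at $-\infty$ is presumably needed. For quasi-birth--death processes total positivity is generally lost, and the argument of Section~\ref{sec3} does not apply.

\end{document}
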